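\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\alg}{\textsc{MarginAttack}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Bo}{\mathbb{B}^{\circ}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]

\title{A Short Convergence Proof for a Margin-Approaching\\ Zero-Confidence Adversarial Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local convergence proof has two tasks. One is to keep the iterates in the region where the assumptions hold, and the other is to drive them to the optimum. For \alg{}, the zero-confidence attack of Zhang, Chang, Yu and Qian, the existing proof handles the two tasks separately and at length. We obtain both from one estimate on a single iteration, in which a radius is left free. The argument is elementary, covers the $\ell_2$ and $\ell_\infty$ norms, and allows discontinuous gradients. The original theorem is false exactly as printed, so we prove it with corrected step size conditions, and we give a counterexample to each condition that we change. The assumptions on the classifier, the neighborhood and the starting point are the original ones, and so is the conclusion.
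\end{abstract}

\section{Introduction}

The margin of an input is the size of the smallest perturbation that changes the decision of a classifier, and a zero-confidence attack is an algorithm that searches for this perturbation. \alg{} \citep{zhang2019} does so with two alternating moves. The restoration move heads for the decision boundary, and the projection move shortens the perturbation. The main theorem of \citet{zhang2019} says that the iterates converge to a local optimum once they enter a suitable neighborhood of it, even if the gradient of the classifier has jumps.

Although each move takes one line, the proof of that theorem takes five lemmas and more than fifty displayed formulas. Three parts account for much of the work. The restoration move is controlled through an implicit quadratic inequality and estimates on its roots. The iterates are confined to the neighborhood by a separate four-part induction. The optimum is located by an argument with multipliers and subdifferentials.

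Our proof needs none of the three. The triangle inequality controls the restoration move. The resulting one-iteration estimate holds for every radius, so a large radius confines the iterates and a small radius makes them converge. The optimum is located by sliding it toward one explicit point of the norm ball. The only outside tool is the mean value theorem.

One qualification is unavoidable. With its printed step size conditions the theorem has counterexamples, so no proof can establish it word for word. We correct these conditions and say exactly how the two versions differ.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg} recalls the algorithm and states the guarantee. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclu} concludes. Appendix~\ref{app:proof} contains the whole convergence proof, and Appendix~\ref{app:constant} compares one of our constants with the printed one.

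\section{Related Works}
\label{sec:related}

Several attacks are close to \alg{}. DeepFool \citep{moosavi2016} repeats what is essentially the restoration move. FAB \citep{croce2019} and the refinement of DeepFool by \citet{abdollah2023} add steps that seek a smaller perturbation. HopSkipJump \citep{chen2019} has an $\ell_2$ convergence analysis for smooth classifiers. In optimization, the alternation of the two moves goes back to \citet{rosen1961}. Landing methods \citep{ablin2022,schechtman2023,cui2026} also combine a normal and a tangential step, and their analyses also confine the iterates to a safe region. Those analyses concern smooth constraints, so they do not give the theorem considered here. Gradients of nonsmooth networks along paths are studied by \citet{bolte2019}.

The closest work is the proof of \citet{zhang2019}, which is the only earlier proof that we know. We take three things from it: measuring an iterate by its constraint value and its projected error, bounding the constraint value by a multiple of the step size, and expanding a square for the projection move. None of its lemmas is assumed. Our last step is the standard argument for diminishing step sizes \citep[see][]{polyak1987}. Our contribution is the shorter route between these ingredients, together with the corrections.

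\section{The \alg{} Algorithm and Its Guarantee}
\label{sec:alg}

We keep the notation of \citet{zhang2019}. In addition, $\nm{\cdot}$ is the Euclidean norm or its operator norm, $[\bm x,\bm y]$ is a line segment, and a positive number divided by zero is $+\infty$.

\subsection{Problem Formulation}

Let $c:\mathbb R^n\to\mathbb R$ be continuous, with $c(\bm x)\le0$ meaning that $\bm x$ is misclassified. For an input $\bm x_0$ with $c(\bm x_0)>0$, the attack problem is
\begin{equation}
\min_{\bm x}\ d(\bm x-\bm x_0)\quad\text{s.t. } c(\bm x)\le0,
\label{eq:problem}
\end{equation}
where $d$ is the $\ell_2$ or the $\ell_\infty$ norm. Write $d^*$ for the dual norm and $\nabla d$ for any subgradient of $d$. For $\ell_2$, set $\bm s(\bm x)=\nabla c(\bm x)/\nm{\nabla c(\bm x)}$ and $\sigma=1$. For $\ell_\infty$, set $\bm s(\bm x)=\operatorname{sign}(\nabla c(\bm x))$ and $\sigma=\sqrt n$. In both cases, wherever $\nabla c\neq\bm 0$,
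\begin{equation}
d(\bm s)=1,\qquad \nm{\bm s}\le\sigma,\qquad\nm{\nabla d}\le\sigma,\qquad \nabla^Tc\,\bm s=d^*(\nabla c)\ge\nm{\nabla c}.
\label{eq:basic}
\end{equation}

\subsection{The \alg{} Procedure}

Iteration $k$ has step sizes $\alpha^{(k)},\beta^{(k)}\in(0,1]$ and real parameters $a^{(k)},b^{(k)}$.

\medskip\noindent\textbf{Restoration Move:}
\begin{equation}
\bm z^{(k)}=\bm x^{(k)}-\frac{\alpha^{(k)}c(\bm x^{(k)})}{\nabla^Tc(\bm x^{(k)})\bm s(\bm x^{(k)})}\,\bm s(\bm x^{(k)}).
\label{eq:restore}
\end{equation}
\textbf{Projection Move:}
\begin{equation}
\bm x^{(k+1)}=\bm z^{(k)}-\beta^{(k)}\bm v^{(k)}(\bm z^{(k)}),\qquad
\bm v^{(k)}(\bm x)=a^{(k)}\nabla d(\bm x-\bm x_0)+b^{(k)}\bm s(\bm x).
\label{eq:project}
\end{equation}

\subsection{How the Proof Works}

Call the line through $\bm x_0$ and the optimum the \emph{axis}, and let $p$ be the offset of a point from the axis. The restoration move shrinks $|c|$ by a fixed factor, and the projection move adds $O(\beta^{(k)})$ to it. So $|c|$ stays of order $\beta^{(k)}$. The restoration move is therefore short, and near the optimum it is almost parallel to the axis. It loses less in $p$ than the projection move gains. As a result, one iteration sends a cylinder $p\le\rho$ into a thinner one, as soon as $\beta^{(k)}$ is small compared with a function of $\rho$. For a wide cylinder this is true from the start, and for every thin cylinder it is true eventually.

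\subsection{The Convergence Guarantee}

\begin{theorem}
\label{thm:main}
Let $\bm x^*$ be a local optimum of Eq.~\eqref{eq:problem}, and let $X,C>0$. Put $\bm s^*=\bm s(\bm x^*)$ and
\[
\bm P=\bm I-\frac{\bm s^*\nabla^Tc(\bm x^*)}{\nabla^Tc(\bm x^*)\bm s^*},\qquad
p(\bm x)=\nm{\bm P(\bm x-\bm x^*)},\qquad
\B=\{\bm x:p(\bm x)^2\le X,\ |c(\bm x)|\le C\}.
\]
Write $\Bo$ for the interior of $\B$. Assume the following, with $A$, $M_\alpha$ and $M_\beta$ as in Eqs.~\eqref{eq:constants} and~\eqref{eq:thresholds}.
\begin{enumerate}
\item\label{a:diff} \emph{(Differentiability)} $\nabla c$ is defined on $\B$, with jump discontinuities allowed.
\item\label{a:lip} \emph{(Lipschitz Continuity at $\bm x^*$)} $\nm{\bm s(\bm x)-\bm s^*}\le L_s\nm{\bm s^*}\nm{\bm x-\bm x^*}$ on $\B$.
\item\label{a:grad} \emph{(Bounded Gradient Norm)} $0<m\le\nm{\nabla c(\bm x)}\le M$ on $\B$.
\item\label{a:delta} \emph{(Bounded Gradient Difference)} For some $\delta>0$, $\nabla^Tc(\bm y)\bm s(\bm x)\ge\delta\,\nabla^Tc(\bm x)\bm s(\bm x)$ whenever $\bm x,\bm y\in\B$ and $\bm y-\bm x$ is a multiple of $\bm s(\bm x)$.
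\item\label{a:conv} \emph{(Constraint Convexity)} For some $\gamma\in(0,1)$, all $k$ and all $\bm x\in\B$,
\[
\bm v^{(k)}(\bm x)^T\bm P^T\bm P(\bm x-\bm x_0)\ge\gamma\nm{\bm P(\bm x-\bm x_0)}^2.
\]
\item\label{a:unique} \emph{(Unique Optimality)} $\bm x^*$ is the unique solution of Eq.~\eqref{eq:problem} restricted to $\B$.
\item\label{a:alpha} \emph{(Restoration Step Size)} $\alpha^{(k)}=\alpha<M_\alpha$.
\item\label{a:beta} \emph{(Projection Step Size)} For $k\ge K$, $\beta^{(k)}<M_\beta$, $|a^{(k)}|<M_a$ and $|b^{(k)}|<M_b$. Also
\begin{equation}
\beta^{(k)}\to0,\qquad \textstyle\sum_k\beta^{(k)}=\infty,\qquad \beta^{(k+1)}\ge\sqrt A\,\beta^{(k)}.
\label{eq:schedule}
\end{equation}
\item\label{a:init} \emph{(Presence in Neighborhood)} $\bm x^{(K)}\in\Bo$ for this $K$.
\end{enumerate}
Then $\nm{\bm x^{(k)}-\bm x^*}\to0$. The bound $\beta^{(k)}<M_\beta$ can be dropped if $\bm x^{(k)},\bm z^{(k)}\in\Bo$ for all $k\ge K$.
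\end{theorem}

The first constants are those of the original proof:\footnote{There $V$ appears as $M_aM_d+M_bM_s$, where $M_d$ and $M_s$ bound $\nm{\nabla d}$ and $\nm{\bm s}$. We take both to be $\sigma$, and any larger $V$ works too. We also supply the absolute value in $\kappa$.}
\begin{equation}
A=1-\alpha\delta,\qquad V=\sigma(M_a+M_b),\qquad B=MV,\qquad
\kappa=\max\Big\{\frac{B}{\sqrt A-A},\ \frac{|c(\bm x^{(K)})|}{\beta^{(K)}}\Big\}.
\label{eq:constants}
\end{equation}
Let $R\le\sigma M/m$ be the supremum of $\nabla^Tc(\bm y)\bm s(\bm x)/\nabla^Tc(\bm x)\bm s(\bm x)$ over the pairs in assumption~\ref{a:delta}. Let $\Lambda,\Lambda'\ge0$ be any constants with
\begin{equation}
\nm{\bm P\bm s(\bm x)}\le\Lambda\,p(\bm x)+\Lambda'|c(\bm x)|\qquad\text{on }\Bo.
\label{eq:tilt}
\end{equation}
This is not a further assumption, since Lem.~\ref{lem:distance} gives an explicit pair. Fix any $\rho_0$ with $p(\bm x^{(K)})<\rho_0<\sqrt X$, and set
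\begin{equation}
\begin{gathered}
F=\gamma-\frac{\alpha\kappa\Lambda}{m},\qquad E=\frac{\alpha\kappa^2\Lambda'}{m},\qquad
h(\rho)=\min\Big\{\frac{F\rho}{2E},\ \frac{F\rho^2}{4\nm{\bm P}^2V^2}\Big\},\\
M_\alpha=\min\Big\{1,\ \frac{2}{R+\delta},\ \frac{m\gamma}{\Lambda\kappa}\Big\},\qquad
M_\beta=\min\Big\{\frac C\kappa,\ \frac{\sqrt X}{\rho_0}-1,\ h(\rho_0)\Big\}.
\end{gathered}
\label{eq:thresholds}
\end{equation}
Taking $\bm y=\bm x$ in assumption~\ref{a:delta} shows $\delta\le1$. So assumption~\ref{a:alpha} gives $0<A<1$ and $0<F<1$. As in the original, the thresholds depend on $\alpha$ and $\beta^{(K)}$ through $\kappa$.

Four remarks relate this statement to the printed one. First, assumptions~\ref{a:diff}--\ref{a:unique} and~\ref{a:init} are unchanged. Like \citet{zhang2019}, we understand assumption~\ref{a:diff} to provide the mean value theorem. We need only this form: for a segment $[\bm x,\bm y]\subset\B$ and a closed interval $\J$,
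\begin{equation}
\nabla^Tc(\bm\xi)(\bm y-\bm x)\in\J\ \text{ for all }\bm\xi\in[\bm x,\bm y]
\quad\Longrightarrow\quad c(\bm y)-c(\bm x)\in\J.
\label{eq:mvt}
\end{equation}
It holds if $c$ is differentiable on $\B$. It also holds if $c$ is a continuous selection of finitely many $C^1$ pieces and $\nabla c$ is the gradient of an active piece, as in a ReLU network. In that case $c$ is Lipschitz along the segment, and its derivative agrees almost everywhere with that of every active piece.

Second, the printed schedule is $\beta^{(k)}<\beta/(k+k_0)^\nu$, with $0<\nu<1$ and $k_0>(A^{-1/(2\nu)}-1)^{-1}$. An upper bound alone is insufficient (Example~1), and the original proof uses all three properties in Eq.~\eqref{eq:schedule}. The intended schedule $\beta^{(k)}=\beta/(k+k_0)^\nu$ has them, even for $\nu=1$.

Third, the printed bound on $\alpha$ is
\begin{equation}
\tilde M_\alpha=\min\Big\{1,\ R,\ \frac{m\gamma}{2nL_s\kappa}\Big\}.
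\label{eq:printed}
\end{equation}
Its second term has no effect, because $R\ge1$, and the restoration move can then cycle (Example~2). Our second term expresses the inequality $|1-\alpha R|\le1-\alpha\delta$ that the original proof uses. Its third term corresponds to $\Lambda=2nL_s$. Thm.~\ref{thm:constant} in Appendix~\ref{app:constant} shows that this term can be kept exactly as printed when $\Bo$ is connected. Without connectedness it can fail (Example~4).

Finally, the printed bound on $\beta$ does not keep the iterates in $\B$ (Example~3). Our $M_\beta$ does, and it can be smaller. For step sizes between the two bounds, the last sentence of Thm.~\ref{thm:main} still gives convergence unless an iterate leaves $\Bo$. We do not claim that our thresholds are optimal.

\section{Counterexamples}
\label{sec:examples}

Each example in this section satisfies all the printed assumptions, yet its iterates do not converge to $\bm x^*$. The proof of Thm.~\ref{thm:main} does not use them.

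\subsection{Configurations}

We use the $\ell_2$ norm in the plane, with $\bm x=(u,t)$, $\bm x_0=(0,1)$, $\bm x^*=(0,0)$ and $\bm s^*=(0,1)$. Thus $p(\bm x)=|u|$. Take $X=1$, $\gamma=1/3$, $\alpha=\nu=1/2$ and $K=0$. The parameters $a\ge1$ and $b$ are constant, and $M_a=M_b=2a$. Assumption~\ref{a:conv} reads $uv_1\ge u^2/3$, where $v_1$ is the first coordinate of $\bm v$.

The printed bound on $\beta$ \citep[Lem.~1.4]{zhang2019} is
\[
\tilde M_\beta=\min\Bigg\{1,\sqrt{\frac{C(1-A)}B},\frac{2\tilde FX}{D},\frac1{2\tilde F},
\sqrt{\frac{X-r^2p(\bm x^{(0)})^2}{\tilde E}},\frac{X}{r^2D/(2\tilde F)+\tilde E}\Bigg\},\qquad D=\tilde E+B^2.
\]
Its auxiliary constants satisfy $\tilde F\to\gamma$, $\tilde E\to0$ and $r^2\to1$ as $L_s\to0$. In every example $L_s$ can be made arbitrarily small after the step sizes are chosen. So $\alpha<\tilde M_\alpha$ holds, and $\beta<\tilde M_\beta$ holds provided that
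\begin{equation}
\beta<\min\big\{1,\ \sqrt{C\delta/(2B)},\ 2/(3B^2)\big\}.
\label{eq:limit}
\end{equation}
Examples~2--4 use $\beta^{(k)}=\beta/\sqrt{k+k_0}$ with an admissible $k_0$. The strict printed inequality then holds with a slightly larger $\beta$.

In Examples~1--3, $c$ is a piecewise linear increasing function of $t$ on the strip $|u|\le1$. Hence $\bm s=\bm s^*$ on $\B$, and every $L_s>0$ is valid. Also $\nm{\bm x-\bm x_0}\le3$ on $\B$, so $uv_1=au^2/\nm{\bm x-\bm x_0}\ge u^2/3$. The other assumptions on $c$ are immediate.

\subsection{Results and Analyses}

\textbf{Example 1 (Summable Steps):} Let $c=t$, $C=1$, $a=1$, $b=0$, $\bm x^{(0)}=(1/2,0)$ and $\beta^{(k)}=\epsilon2^{-k/2}$. For small $\epsilon$, these steps obey the printed upper bound. The coordinate $u$ changes by at most $\sum_k\beta^{(k)}<1/2$ in total, so it does not tend to $0$.

\medskip\noindent\textbf{Example 2 (Overshooting):} Let $c=7t$ for $|t|\le1/4$, and $c=t+\frac32\operatorname{sign}t$ otherwise. Take $C=3$, $a=b=1$, $\bm x^{(0)}=(0,1/2)$ and a small $\beta$. Here $\delta=1/7$ and $R=7$. The restoration move swaps the points $(0,\pm1/2)$, and $\bm v=\bm 0$ at both. The iterates cycle.

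\medskip\noindent\textbf{Example 3 (Leaving the Neighborhood):} Let $a=b$ be large, $c=t/a$ and $C=1/a$. Then $B=4$ and $\delta=1$, so Eq.~\eqref{eq:limit} allows $\beta=1/(3\sqrt a)$. With $k_0=9$ and $\bm x^{(0)}=(1/2,0)$, the first coordinate of $\bm x^{(1)}$ is $1/2-\sqrt a/(9\sqrt5)<-1$. Modify $c$ smoothly in a small disc around $\bm x^{(1)}$, outside the strip, so that $c(\bm x^{(1)})=0$ and $\nabla c(\bm x^{(1)})=\bm x_0-\bm x^{(1)}$. No assumption is affected, and both moves now fix $\bm x^{(1)}$.

\medskip\noindent\textbf{Example 4 (A Disconnected Neighborhood):} For $H\ge10$, let $c=\min\{f_1,f_2\}$, where
\[
f_1(\bm x)=H-\operatorname{dist}\big(\bm x,\{0\}\times[H,\infty)\big),\qquad f_2(\bm x)=\nm{\bm x-(2,H)}-\tfrac32.
\]
Take $C=1/4$, $a=1$ and $b=-1$. Then $m=M=1$, and $\B$ has two pieces.

On the lower piece, $c=f_1$, $|t|\le1/2$, and $\bm s$ points toward $(0,H)$. So $\nm{\bm s-\bm s^*}\le2\nm{\bm x}/H$ and $uv_1\ge u^2/2$. On the upper piece, $c=f_2$, $u\ge1/4$, $|t-H|\le7/4$, and the first coordinate of $\bm s$ is at most $-4/7$. So $\nm{\bm x}\ge H/2$ and $uv_1\ge4u/7$. Thus assumption~\ref{a:conv} holds, and assumption~\ref{a:lip} holds with $L_s=4/H$. A line from a point of either piece in the direction $\bm s$ misses the other piece and meets its own piece in a radial segment. So $\delta=R=1$. The origin is the unique feasible point nearest to $\bm x_0$.

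Start from $(1/2,H)$, where $c=0$. Take any $\beta$ that satisfies Eq.~\eqref{eq:limit} and makes $\beta^{(0)}\le1/16$, and let $H$ be large. On the annulus $|f_2|\le1/4$ we have $c=f_2$. There the restoration move halves $f_2$, and the projection move changes it by at most $1/8$. The iterates never leave the annulus, however small $\beta$ is.

\section{Conclusion}
\label{sec:conclu}

We have derived the convergence guarantee of \alg{} from one estimate on a single iteration, used at a fixed radius and then at arbitrarily small radii. The original assumptions on the classifier suffice for both norms once the step size conditions are corrected. Finding the largest valid thresholds remains open.

\begin{thebibliography}{99}
\bibitem[Abdollahpoorrostam et~al.(2023)]{abdollah2023}
A.~Abdollahpoorrostam, M.~Abroshan, and S.-M. Moosavi-Dezfooli. Revisiting DeepFool: generalization and improvement. arXiv:2303.12481, 2023.

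\bibitem[Ablin and Peyr\'e(2022)]{ablin2022}
P.~Ablin and G.~Peyr\'e. Fast and accurate optimization on the orthogonal manifold without retraction. In \emph{AISTATS}, 2022.

\bibitem[Bolte and Pauwels(2019)]{bolte2019}
J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient method and deep learning. arXiv:1909.10300, 2019.

\bibitem[Chen et~al.(2019)]{chen2019}
J.~Chen, M.~I. Jordan, and M.~J. Wainwright. HopSkipJumpAttack: a query-efficient decision-based attack. arXiv:1904.02144, 2019.

\bibitem[Croce and Hein(2019)]{croce2019}
F.~Croce and M.~Hein. Minimally distorted adversarial examples with a fast adaptive boundary attack. arXiv:1907.02044, 2019.

\bibitem[Cui et~al.(2026)]{cui2026}
Z.~Cui, T.~Hu, B.~Gao, and R.~Gu. Retraction-free nonsmooth optimization on the Stiefel manifold: subgradient and proximal landing methods. arXiv:2610.30617, 2026.

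\bibitem[Moosavi-Dezfooli et~al.(2016)]{moosavi2016}
S.-M. Moosavi-Dezfooli, A.~Fawzi, and P.~Frossard. DeepFool: a simple and accurate method to fool deep neural networks. In \emph{CVPR}, 2016.

\bibitem[Polyak(1987)]{polyak1987}
B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem[Rosen(1961)]{rosen1961}
J.~B. Rosen. The gradient projection method for nonlinear programming. Part II. Nonlinear constraints. \emph{J. Soc. Indust. Appl. Math.}, 9(4):514--532, 1961.

\bibitem[Schechtman et~al.(2023)]{schechtman2023}
S.~Schechtman, D.~Tiapkin, M.~Muehlebach, and \'E.~Moulines. Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold. arXiv:2303.09261, 2023.

\bibitem[Zhang et~al.(2019)]{zhang2019}
Y.~Zhang, S.~Chang, M.~Yu, and K.~Qian. An efficient and margin-approaching zero-confidence adversarial attack. arXiv:1910.00511, 2019.
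\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proving Thm.~\ref{thm:main}}
\label{app:proof}

We have $c(\bm x^*)=0$, since otherwise $\bm x^*$ could move toward $\bm x_0$ and stay feasible. Let $\T$ be the convex cylinder $\{p<\sqrt X\}$. Then $\Bo=\{\bm x\in\T:|c(\bm x)|<C\}$. Indeed, an interior point cannot have $|c|=C$, because $c$ is strictly increasing through it in the direction $\bm s$, by assumption~\ref{a:delta} and Eq.~\eqref{eq:mvt}.

The first three lemmas are short facts about the neighborhood. The fourth is the estimate on one iteration. Since $\B$ need not be convex, we begin by saying when the mean value theorem applies.

\begin{lemma}
\label{lem:segment}
Let $\bm x\in\Bo$ and $\bm y\in\T$. Let the closed interval $\J$ contain $\nabla^Tc(\bm\xi)(\bm y-\bm x)$ for all $\bm\xi\in[\bm x,\bm y]\cap\B$. Then $c(\bm y)-c(\bm x)\in\J$ in each of two cases: \emph{(i)} $c(\bm x)+\J\subset(-C,C)$; \emph{(ii)} $0\notin\J$ and $\bm y\in\Bo$. Consequently, for all $\bm x\in\Bo$ and $\bm y\in\T$,
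\begin{equation}
\min\{|c(\bm y)|,C\}\le|c(\bm x)|+M\nm{\bm y-\bm x}.
\label{eq:lipschitz}
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:mvt}, it suffices to show that $|c|$ never equals $C$ on the segment. In case (i), Eq.~\eqref{eq:mvt} would put the value at the first such point in $c(\bm x)+\tau\J\subset(-C,C)$, for some $\tau\in(0,1]$. In case (ii), say $\J\subset(0,\infty)$. Then $c$ increases along every subsegment in $\B$, so it can neither fall to $-C$ nor come back down from $C$. Eq.~\eqref{eq:lipschitz} follows from case (i) when its right side is below $C$, and is trivial otherwise.
\end{proof}

\begin{lemma}
\label{lem:axis}
$\bm P(\bm x^*-\bm x_0)=\bm 0$.
\end{lemma}

\begin{proof}
Let $r=d(\bm x^*-\bm x_0)$ and $\bm w=(\bm x_0-r\bm s^*)-\bm x^*$. Since $\bm P\bm s^*=\bm 0$, it suffices to show $\bm w=\bm 0$. Suppose not. Wherever $\bm s(\bm\xi)=\bm s^*$,
\[
\nabla^Tc(\bm\xi)\bm w=\nabla^Tc(\bm\xi)(\bm x_0-\bm x^*)-r\,d^*(\nabla c(\bm\xi))\le0.
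\]
By assumption~\ref{a:lip}, $\bm s$ is continuous at $\bm x^*$. For $\ell_\infty$ it takes finitely many values, so it equals $\bm s^*$ nearby. For $\ell_2$ the inequality is strict at $\bm x^*$, because equality in Cauchy--Schwarz would mean $\bm w=\bm 0$. So $\bm s(\bm\xi)^T\bm w<0$ nearby. In both cases $\nabla^Tc\,\bm w\le0$ near $\bm x^*$, and $\bm x^*+\tau\bm w$ is a feasible point of $\B$ for small $\tau>0$. By convexity, its $d$-distance from $\bm x_0$ is at most $r$. This contradicts assumption~\ref{a:unique}.
\end{proof}

\begin{lemma}
\label{lem:distance}
Let $\bm x\in\Bo$ and $q(\bm x)=|c(\bm x)|+Mp(\bm x)$. If $q(\bm x)<C$, then
\begin{equation}
\nm{\bm x-\bm x^*}\le p(\bm x)+\frac{\sigma q(\bm x)}{\delta m}\le\frac{2\sigma q(\bm x)}{\delta m}.
\label{eq:distance}
\end{equation}
Hence Eq.~\eqref{eq:tilt} holds with $\Lambda'=\sigma\nm{\bm P}\max\{2\sigma L_s/(\delta m),\,1/C\}$ and $\Lambda=M\Lambda'$.
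\end{lemma}

\begin{proof}
The point $\bm y=\bm x-\bm P(\bm x-\bm x^*)$ has the form $\bm x^*+t\bm s^*$. Eq.~\eqref{eq:lipschitz} gives $|c(\bm y)|\le q(\bm x)<C$. Assumption~\ref{a:delta} and Lem.~\ref{lem:segment}(ii) on $[\bm x^*,\bm y]$ give $\delta m|t|\le|c(\bm y)|$. This proves Eq.~\eqref{eq:distance}. For the last claim, use $\nm{\bm P\bm s(\bm x)}=\nm{\bm P(\bm s(\bm x)-\bm s^*)}\le\sigma\nm{\bm P}L_s\nm{\bm x-\bm x^*}$ when $q(\bm x)<C$, and $\nm{\bm P\bm s(\bm x)}\le\sigma\nm{\bm P}q(\bm x)/C$ otherwise.
\end{proof}

\begin{lemma}
\label{lem:step}
Suppose $\bm x^{(k)}\in\Bo$, $|c(\bm x^{(k)})|\le\kappa\beta^{(k)}$ and $p(\bm x^{(k)})\le\rho$.
\begin{enumerate}
\item[(a)] If $\bm z^{(k)},\bm x^{(k+1)}\in\Bo$, then $|c(\bm x^{(k+1)})|\le\kappa\beta^{(k+1)}$. If also $\beta^{(k)}\le h(\rho)$, then
\begin{equation}
p(\bm x^{(k+1)})^2\le(1-F\beta^{(k)}/4)\,\rho^2.
\label{eq:step}
\end{equation}
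\item[(b)] If $\rho=\rho_0$ and $\beta^{(k)}<M_\beta$, then $\bm z^{(k)},\bm x^{(k+1)}\in\Bo$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $k$, and write $\bm x'=\bm x^{(k+1)}$. We bound $p$ and $c$ after each move.

The restoration move adds a multiple of $\bm s(\bm x)$, with coefficient at most $\alpha\kappa\beta/m$ in absolute value. If $\beta\le h(\rho)$, the triangle inequality and Eq.~\eqref{eq:tilt} give
\begin{equation}
p(\bm z)\le\rho+(\gamma-F)\beta\rho+E\beta^2\le\big(1+(\gamma-F/2)\beta\big)\rho.
\label{eq:pz}
\end{equation}
If $\bm z\in\T$, apply Lem.~\ref{lem:segment}(i) with $\J=-\alpha c(\bm x)[\delta,R]$. Since $\alpha(R+\delta)\le2$, we have $|1-\alpha\theta|\le A$ for all $\theta\in[\delta,R]$. Thus
\begin{equation}
|c(\bm z)|\le A|c(\bm x)|,\qquad\text{and so }\bm z\in\Bo.
\label{eq:cz}
\end{equation}

For the projection move, suppose $\bm z\in\Bo$. If $\beta\le h(\rho)$, expand the square and use assumption~\ref{a:conv}, Lem.~\ref{lem:axis} and Eq.~\eqref{eq:pz}:
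\begin{equation}
p(\bm x')^2\le(1-2\gamma\beta)\,p(\bm z)^2+\nm{\bm P}^2V^2\beta^2
\le e^{-F\beta}\rho^2+F\beta\rho^2/4\le(1-F\beta/4)\rho^2.
\label{eq:px}
\end{equation}
Here we used $1+\tau\le e^\tau$, and $e^{-\tau}\le1-\tau/2$ on $[0,1]$. If $\bm x'\in\T$, Eqs.~\eqref{eq:lipschitz} and~\eqref{eq:cz} and the definition of $\kappa$ give
\begin{equation}
\min\{|c(\bm x')|,C\}\le(A\kappa+B)\beta\le\sqrt A\,\kappa\beta.
\label{eq:cx}
\end{equation}

Part (a) follows from Eqs.~\eqref{eq:px}, \eqref{eq:cx} and~\eqref{eq:schedule}. In part (b) we have $\beta\le h(\rho_0)$, $(1+\beta)\rho_0<\sqrt X$ and $\kappa\beta<C$. So Eqs.~\eqref{eq:pz}--\eqref{eq:cx} give, in order, $\bm z\in\T$, $\bm z\in\Bo$, $\bm x'\in\T$ and $\bm x'\in\Bo$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
First take $\rho=\rho_0$. The three hypotheses of Lem.~\ref{lem:step} hold at $k=K$, and the lemma passes them from $k$ to $k+1$. So $\bm x^{(k)},\bm z^{(k)}\in\Bo$ for all $k\ge K$. This is the only use of $M_\beta$.

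With all iterates in $\Bo$, part (a) gives $|c(\bm x^{(k)})|\le\kappa\beta^{(k)}\to0$ by induction. Fix $\epsilon>0$. For large $k$ we have $\beta^{(k)}\le h(\epsilon)$. Since $h$ is nondecreasing, Eq.~\eqref{eq:step} then holds with $\rho=\max\{p(\bm x^{(k)}),\epsilon\}$. While $p(\bm x^{(k)})>\epsilon$, its square shrinks by the factors $1-F\beta^{(k)}/4$, whose product tends to zero because $\sum_k\beta^{(k)}=\infty$. So $p(\bm x^{(k)})\le\epsilon$ eventually, and Eq.~\eqref{eq:step} keeps it there. Hence $p(\bm x^{(k)})\to0$, and Eq.~\eqref{eq:distance} gives $\bm x^{(k)}\to\bm x^*$.
\end{proof}

\subsection{Recovering the Printed Constant}
\label{app:constant}

The proof above is complete. The next result serves only to show that, on a connected neighborhood, our third term in $M_\alpha$ can be taken equal to the printed one in Eq.~\eqref{eq:printed}.

\begin{theorem}
\label{thm:constant}
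Let assumptions~\ref{a:diff}--\ref{a:unique} hold, with $|a^{(k)}|<M_a$ and $|b^{(k)}|<M_b$. If $\Bo$ is connected and $\alpha<\tilde M_\alpha$, then Eq.~\eqref{eq:tilt} holds with $\Lambda=2nL_s$ and $\Lambda'=32\sigma nL_s/(\delta m)$.
\end{theorem}

\begin{proof}
If $n=1$ or $L_s=0$, then $\bm P\bm s=\bm 0$. Otherwise put $\lambda=nL_s$, and note that $\sigma L_s\le\frac34\lambda$. Let $\eta(\bm x)=\sigma L_s\nm{\bm x-\bm x^*}$, which bounds $\nm{\bm s(\bm x)-\bm s^*}$ on $\B$. Let $\U=\{\bm x\in\Bo:\eta(\bm x)<1\}$. Where $\eta<1$ in $\B$, we have $\bm s=\bm s^*$ for $\ell_\infty$, and $\bm s^T\bm s^*>1/2$ for $\ell_2$.

\emph{The neighborhood is narrow.} Since $\sqrt A-A\le\alpha\delta/2$, we have $\alpha\kappa\ge2MV/\delta$. So $\alpha<\tilde M_\alpha$ gives $4\lambda MV<\gamma\delta m$. Assumption~\ref{a:conv} and Lem.~\ref{lem:axis} give $\gamma p\le\nm{\bm P\bm v}$. For $\ell_2$, $\bm P$ is an orthogonal projection, so $\nm{\bm P\bm v}\le V$. For $\ell_\infty$, the entries of $\bm P$, and hence of $\bm P\nabla d$, lie in $[-1,1]$. Those of $\bm P\bm s$ lie in $[-2,2]$ and vanish on $\U$. In both cases,
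\begin{equation}
\lambda p\le\frac{\lambda Mp}{\delta m}\le\frac{\nm{\bm P\bm v}}{4V}\le
\begin{cases}1/2&\text{on }\Bo,\\ 1/4&\text{on }\U.\end{cases}
\label{eq:narrow}
\end{equation}

\emph{Points in $\U$.} Write $\bm x-\bm x^*=t\bm s^*+\bm P(\bm x-\bm x^*)$, and let $\omega=\sigma^2/n$. On $[\bm x^*,\bm x]\cap\B$ we have $\nabla^Tc\,\bm s^*\ge\omega\,d^*(\nabla c)$, and therefore
\[
\operatorname{sign}(t)\,\nabla^Tc\,(\bm x-\bm x^*)\ge d^*(\nabla c)\,\big(\omega|t|-p(\bm x)\big).
\]
Either $\omega|t|\le p(\bm x)$ or Lem.~\ref{lem:segment}(ii) applies. Both cases give $\omega|t|\le p(\bm x)+|c(\bm x)|/m$. So on $\U$,
\begin{equation}
\nm{\bm P\bm s}\le\eta\le\sigma L_s\,p+\lambda\omega|t|\le\tfrac74\lambda p+\lambda|c|/m,
\label{eq:cone}
\end{equation}
which implies Eq.~\eqref{eq:tilt} there.

\emph{Points outside $\U$.} If $\U\ne\Bo$, connectedness gives points of $\U$ with $\eta$ arbitrarily close to $1$. Eqs.~\eqref{eq:narrow} and~\eqref{eq:cone} then force $\lambda C/m\ge9/16$. Suppose $\bm x\in\Bo$ has $\lambda|c(\bm x)|<\delta m/16$. By Eq.~\eqref{eq:narrow}, $\lambda q(\bm x)/(\delta m)<9/16$, so $q(\bm x)<C$. The first inequality in Eq.~\eqref{eq:distance} gives $\eta(\bm x)<3/8+9/16<1$, so $\bm x\in\U$. Thus every point of $\Bo\setminus\U$ has $|c|\ge\delta m/(16\lambda)$, and there $\nm{\bm P\bm s}\le2\sigma\le\Lambda'|c|$.
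\end{proof}

\end{document}
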